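# Rewriting effective synaptic interactions by modulating hidden neurons: a sharp capacity in mean field theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactions measured between recorded neurons include contributions from paths through unrecorded neurons, and these depend on the gains of the hidden cells. Brinkman, Rieke, Shea-Brown and Buice derived a mean field formula for such effective interactions and proposed using it to redesign circuits by neuromodulation. We determine, within their formula and for a common synaptic waveform, how much can be redesigned without changing any synapse.

For $n$ recorded and $N$ hidden neurons with independent Gaussian weights of order $1/\sqrt N$, the capacity is asymptotically one real parameter per hidden neuron. If $d$ is fixed and $dn^2\le(1-\varepsilon)N$, then with high probability the first $d$ temporal moments of all effective interactions can be set exactly, with positive gains and a linearly stable hidden network. The gains must be adjustable near their critical value, and the target must have bounded Frobenius norm and small operator norm. If $dn^2>N$, almost no target is attainable. Without recurrence among the hidden neurons, only the integrated weights can be chosen, and their capacity is halved.

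We also show that any sufficiently stable hidden network with bounded gains and weight norms, randomly coupled to the recorded neurons, allows order $N$ effective weights to be edited selectively by small gain changes. For Gaussian networks we find, up to absolute constants, the gain change needed for a small prescribed change of time course.

## Introduction

The same anatomical circuit can perform different computations in different modulatory states [2]. A theory relating structure to function must therefore say how much freedom a fixed wiring diagram leaves. The question is also practical, because it is much easier to change the tonic drive to a neuron than to change a chosen synapse.

Brinkman et al. [1] gave this question a quantitative setting. They expressed the effective interaction between two recorded neurons as the true synapse plus a sum over paths through hidden neurons, each path weighted by the gains of the cells it visits. When weights scale as $1/\sqrt N$, the hidden paths contribute as much as the synapse itself. They closed by asking whether this dependence could be used to alter a circuit selectively, for example by modulating its interneurons. This is the inverse of the problem they solved: which effective interactions can a given hidden network produce?

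Several results suggest that the answer is a large set. Simulations show that learned gain patterns can generate many different outputs from one recurrent network [3]. Tuning only the biases of a random network gives universal approximation, although the proof needs very large widths and leaves the true scaling open [4]. In a feedforward layer, $n^2$ gains of unrestricted sign and size can reproduce any $n\times n$ matrix [5], and a similar count governs whitening by gain-modulated interneurons [6].

These results do not determine the capacity of a recurrent circuit. Neuronal gains are positive, the effective interactions depend on them nonlinearly through paths of every length, and the modulated network must remain stable. We show that in a strongly coupled Gaussian network these constraints cost asymptotically nothing, and that recurrence is the reason.

## Results

### Overview

We first state the capacity of a Gaussian network and compare it with that of a network without hidden recurrence. We then turn to small modulations, for which the hidden architecture can be general and the solution is constructive. Finally, we calculate the cost of changing a time course. Proofs are in the Methods and Supporting Information (SI).

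### Model

We use the nonlinear Hawkes network of [1], with rate function $\phi$, $n$ recorded neurons and $N$ hidden neurons. Each coupling filter is a weight times a common waveform $g$, a probability density on $(0,\infty)$ with an exponentially decaying tail. The weights form four blocks: $\mathcal J$ (recorded to recorded), $A$ (hidden to recorded, $n\times N$), $B$ (recorded to hidden, $N\times n$), and $W$ (hidden to hidden).

A mean field steady state of the hidden network satisfies $\nu=\phi(v)$ and $v=\mu+W\nu$, where $\mu$ is the tonic drive. Its gains are $\gamma_h=\phi'(v_h)$, and we write $D=\operatorname{diag}(\gamma)$. The drive $\mu=v-W\phi(v)$ makes any chosen $v$ a steady state. Tuning the drives therefore amounts to choosing each gain in the range of $\phi'$. For the exponential nonlinearity this range is $(0,\infty)$.

With $z=\hat g(s)$ the Laplace transform of $g$, the effective interactions of [1] are

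$$\hat J^{\rm eff}(s)=z\mathcal J+z^2A(I-zDW)^{-1}DB. \tag{1}$$

All our results concern Eq. (1). The state is *stable* if $I-zDW$ is invertible whenever $\operatorname{Re}s\ge0$. This holds if $DW$ has spectral radius below one, and in that case

$$J^{\rm eff}(t)=\mathcal Jg(t)+\sum_{k\ge1}AP_kB\;g^{*(k+1)}(t),\qquad P_k=(DW)^{k-1}D. \tag{2}$$

The $k$th term collects paths through $k$ hidden neurons. We describe the filters by their moments $m_l(\gamma)=\int_0^\infty t^lJ^{\rm eff}(t)\,dt$. The matrix $m_0$ contains the effective weights, and higher moments describe delay, width, and so on.

In the *Gaussian network*, all weights are independent $\mathcal N(0,1/N)$. Variance $J_0^2/N$ reduces to this case by measuring weights in units of $J_0$ and gains in units of $1/J_0$. The critical uniform gain is then $1$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the root sum of squares of all entries of a matrix or tuple. Thus $N$ entries of synaptic size have Frobenius norm of order one. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

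### Each hidden neuron controls one parameter

**Theorem 1.** *Fix $g$, an integer $d\ge1$, and constants $K>0$ and $\varepsilon,\eta\in(0,1)$. There is $c>0$ with the following property. Consider the Gaussian network with*

$$dn^2\le(1-\varepsilon)N.$$

*Let $m^*=(m_0^*,\dots,m_{d-1}^*)$ be deterministic, with $\|m^*\|_F\le K$ and $\max_l\|m_l^*\|\le c$. Then w.h.p. every tuple $m$ with $\|m-m^*\|_F\le c$ equals $(m_0(\gamma),\dots,m_{d-1}(\gamma))$ for some $\gamma\in[1-\eta,1+\eta]^N$ for which $DW$ has spectral radius at most $1-c$.*

Take $d=1$ and $m^*=0$. A single network then realizes *every* signed directed graph on almost $\sqrt N$ recorded neurons, with effective weights $0$ and $\pm c/\sqrt N$. It can also cancel all their true synaptic weights exactly. Other admissible targets include an independently drawn Gaussian weight matrix of any fixed strength.

The next result shows that the constant in Theorem 1 is optimal and that it depends on recurrence.

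**Theorem 2.**

*(a) If $dn^2>N$, then for any weights the attainable tuples of $d$ moments form a set of Lebesgue measure zero.*

*(b) Let $n^2>N$, fix $W$ and a stable gain vector $\gamma$, and let $A,B$ be Gaussian. Almost surely no other stable gain vector gives the same effective weights.*

*(c) Let $W=0$ and let the other weights be Gaussian. Then the effective weights determine all higher moments. A fixed weight matrix is attainable with nonnegative gains of unrestricted size with probability*

$$2^{-N}\sum_{k\ge n^2}\binom Nk .$$

*The threshold is therefore $n^2=N/2$.*

Part (c) is an application of the counting theorem of Cover and Wendel [7, 8]. Part (b) parallels generic identifiability in factor analysis [9].

To see why recurrence helps, compare two gain vectors with overlap $\varrho=\langle\gamma,\gamma'\rangle/N$. Paths through $k$ hidden neurons contribute about $\varrho^k/N$ to the covariance of an effective weight in the two states. The sum, $\varrho/[N(1-\varrho)]$, is dominated by long paths near the critical gain. Nearby gain vectors then give almost independent effective interactions, so a small box of positive gains contains exponentially many nearly independent trials.

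Subag [10] and Montanari and Subag [11] used second moments to solve rotation-invariant Gaussian equations on a sphere. When the covariance has a linear term, as ours does, the lower bound in [11, Proposition 3.1] reaches at most half an equation per unknown. We remove the effect of this term by a weighted second moment, in the spirit of [12], and then raise the probability of success by concentration, as in [13].

### Selective rewiring in structured networks

Theorem 1 brings the hidden network close to criticality. If fewer interactions are to be changed, one can stay near the existing state, and the hidden wiring need not be random.

**Theorem 3.** *Fix $K\ge1$, let $n\le N$, and let $W$ and $\gamma$ be deterministic. Assume:*

1. *The rows and columns of $W$ have Euclidean norm at most $K$, and $0\le\gamma_h\le K$. The state is stable, with $\|zW(I-zDW)^{-1}\|\le K$ for all $z=\hat g(s)$, $\operatorname{Re}s\ge0$.*
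2. *On a set $H$ of at least $N/K$ hidden neurons, gains can be moved by up to $1/K$ in either direction.*
3. *The entries of $\sqrt NA$ and $\sqrt NB$ are independent, with mean zero and variance one, and each is a $K$-Lipschitz function of a standard Gaussian.*

*There are $c,C>0$, depending only on $K$, such that for any fixed set $S$ of at most $cN$ ordered recorded pairs the following holds w.h.p. Every change $\Delta$ of the effective weights on $S$ with $\|\Delta\|_F\le c$ is produced exactly by a stable gain vector $\gamma+x$, where $x$ is supported on $H$ and*

$$\|x\|_\infty\le C\|\Delta\|_F .$$

*Conversely, on any fixed set of at most $N$ pairs, w.h.p. every $x$ with $\|x\|_\infty\le c$ changes the weights by at most $C\|x\|_\infty$ in Frobenius norm.*

*For $n\le cN$, the conclusions also hold when mean weights are set by the presynaptic cell. Precisely, it suffices that assumption 3 hold for $A-\mathbf 1\bar w^T/\sqrt N$ and $B-\mathbf 1\bar w'^T/\sqrt N$, and that $\|W-\mathbf 1\bar w^T/\sqrt N\|\le K$, where the entries of $\bar w,\bar w'$ have modulus in $[1/K,K]$.*

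The last case allows Dale's law, including purely inhibitory hidden networks. Assumption 3 allows Gaussian weights with a fixed connection probability, by monotone coupling.

Changing $j$ effective weights by one synaptic strength each thus costs a gain change of order $\sqrt{j/N}$. If $n^2\le cN$, we may take $S$ to contain all pairs and leave every other effective weight exactly as it was. The proof iterates a linear correction, as in the near-linear regime of network training [14].

### The cost of changing a time course

**Theorem 4.** *In the Gaussian network, let $\gamma\in[1/K,K]^N$ depend only on $W$. Suppose that w.h.p. $\|(DW)^k\|\le K\theta^k$ for all $k$, for fixed $K$ and $\theta<1$. Put $q=N^{-1}\sum_h\gamma_h^2$, and for $n\times n$ matrices $\Delta_1,\dots,\Delta_p$ define*

$$\mathcal E^2=\sum_{k=1}^p\frac{\|\Delta_k\|_F^2}{k\,q^{k-1}} .$$

*There is an absolute constant $C_0$ such that, for fixed $p$ and $\eta>0$, the following holds w.h.p. when $n^2\le cN$, where $c=c(K,\theta,p,\eta)>0$. Whenever $\mathcal E\le c$, some stable gain vector $\gamma+x$ with $\|x\|_\infty\le C_0\mathcal E$ changes $AP_kB$ by exactly $\Delta_k$ for $k\le p$. The Frobenius norms of the changes for $k>p$ sum to at most $\eta\mathcal E$. Every $x$ producing $\Delta_1,\dots,\Delta_p$ has $\|x\|_\infty\ge\mathcal E/3$.*

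The weight $kq^{k-1}$ has a simple reading. A path can be modulated at any of its $k$ hidden neurons, and each of the others multiplies its mean square by $q$. Late components of a filter are exponentially expensive when $q$ is small, and this penalty weakens as $q$ approaches one.

## Discussion

These results identify $\sqrt N$ as the recording size at which anatomy begins to constrain effective wiring diagrams in a Gaussian network with freely adjustable gains. Below it, knowledge of every synapse excludes no signed wiring diagram. Above it, exact effective weights together with the anatomy determine every hidden gain. This complements work on connectome-constrained models, in which recordings resolve unknown single-neuron parameters [15].

The results also suggest a function for recurrence among interneurons. It doubles the number of effective weights that can be programmed, and it makes time courses programmable independently of weights.

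Three limitations remain. First, Eq. (1) neglects spiking fluctuations and higher-order responses, and stability here means linear stability of a steady state. We have not proved the corresponding statements for the stochastic spiking process. Second, Theorem 1 asserts existence and supplies no efficient algorithm at full capacity. Third, it does not cover targets with a large low-rank component, such as one that would create a strong collective mode among the recorded neurons.

## Methods

### Conventions and concentration inequalities

We write $\tau=N^{-1}\operatorname{tr}$. Constants $c,C$ may change from line to line. We use two standard tools.

*Gaussian concentration* [16]. For independent $\mathcal N(0,1/N)$ coordinates, a $1$-Lipschitz function $f$ and a measurable set $\mathcal A$,

$$\mathbb P(|f-\mathbb Ef|>t)\le2e^{-Nt^2/2},\qquad \mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal A)>t)\le e^{-Nt^2/4}. \tag{3}$$

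Some of our functions have polynomial growth and are Lipschitz only on an event such as $\|W\|\le3$, whose complement has probability at most $e^{-cN}$. We then apply Eq. (3) to a Lipschitz extension. The means differ by $o(1)$, and the tail bound holds on that event.

*Hanson–Wright inequality* [17]. If $\xi$ has independent centered coordinates with subgaussian norm $O(N^{-1/2})$, then

$$\mathbb P(|\xi^TT\xi-\mathbb E\,\xi^TT\xi|>t)\le2\exp\left[-c\min\left(\frac{N^2t^2}{\|T\|_F^2},\frac{Nt}{\|T\|}\right)\right].$$

### Response to a change of gains

Put $L=(I-DW)^{-1}$, $R=(I-WD)^{-1}$ and $X=\operatorname{diag}(x)$. The factorization

$$I-z(D+X)W=\big[I-XzW(I-zDW)^{-1}\big](I-zDW) \tag{4}$$

shows that small changes preserve stability. For $\|x\|_\infty\|WL\|<1$ it also gives

$$(I-(D+X)W)^{-1}(D+X)=LD+\sum_{k\ge1}LX(WLX)^{k-1}R. \tag{5}$$

The solution $x$ will depend on $A$ and $B$, so we need bounds that hold for all $x$ at once.

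**Lemma 1.** *Let $A,B$ satisfy assumption 3, let $|S|\le N$, and let $1\le j\le k$. Let $T$ be a fixed $j$-linear map into $N\times N$ matrices with $\|T(x_1,\dots,x_j)\|\le\prod_i\|x_i\|_\infty$. With probability at least $1-e^{-kN}$, for all $x_1,\dots,x_j$,*

$$\|(AT(x_1,\dots,x_j)B)_S\|_F\le Ck\prod_i\|x_i\|_\infty .$$

*Proof.* Fix $x_i\in\{\pm1\}^N$ and $M$ supported on $S$ with $\|M\|_F=1$. The bilinear form $\langle M,ATB\rangle$ has coefficient matrix $M\otimes T$, of operator norm at most $1$ and Frobenius norm at most $\sqrt N$. By Hanson–Wright it exceeds $t\ge1$ with probability at most $2e^{-cNt}$. Take a union bound over the $2^{jN}$ sign choices and a $1/2$-net of at most $5^N$ matrices $M$. The norm of a multilinear map on cubes is maximized at vertices. ∎

The next lemma is a quantitative form of Graves' theorem [18].

**Lemma 2.** *Let $F(x)=F(0)+\sum_{k\ge1}T_k(x,\dots,x)$ near zero, where the $T_k$ are multilinear and*

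$$\|T_k(x_1,\dots,x_k)\|_F\le\Lambda^k\prod_i\|x_i\|_\infty,\qquad \|T_1^*M\|_1\ge a\|M\|_F\quad\text{for all }M. \tag{6}$$

*There is $c(a,\Lambda)>0$ such that every $\Delta$ with $\|\Delta\|_F\le c$ equals $F(x)-F(0)$ for some $x$ with $\|x\|_\infty\le2\|\Delta\|_F/a$.*

*Proof.* By duality, every $y$ equals $T_1x$ for some $x$ with $\|x\|_\infty\le\|y\|_F/a$. On a small cube, whose size depends only on $a$ and $\Lambda$, the map $F-T_1$ is $(a/2)$-Lipschitz. Starting at zero, repeatedly add such a preimage of the current residual. Each step at least halves the residual, and the step sizes sum to at most $2\|\Delta\|_F/a$. ∎

### Paths through a Gaussian hidden network

**Lemma 3.** *Let $W$ be Gaussian. For products of fixed length, the following hold w.h.p., uniformly over real diagonal matrices of bounded norm.*

*(i) A product of diagonal matrices and unequal numbers of factors $W$ and $W^T$ has normalized trace $o(1)$.*

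*(ii) $\tau\big[(D_1WD_2\cdots WD_k)^T(D_1'WD_2'\cdots WD_k')\big]=\prod_{i=1}^k\tau(D_iD_i')+o(1)$.*

*Proof.* By Wick's formula, the expected normalized trace is, up to a uniform $O(1/N)$, the sum over noncrossing pairings that match each $W$ with a $W^T$ (see [19]). In (i) there are none. In (ii) there is only the nested pairing, which gives the stated product.

On $\|W\|\le3$ the normalized trace is $C/\sqrt N$-Lipschitz in $W$. A fixed deviation therefore has probability at most $e^{-cN^2}$ on that event. A net of any fixed mesh for the diagonal matrices has only $e^{CN}$ points. ∎

**Lemma 4.** *Let the $\gamma_h$ be equal to a constant, or independent and uniform on an interval, and independent of the Gaussian matrix $W$. If $\mathbb E\gamma_h^2<1$, there are $C_1$ and $\theta<1$ such that w.h.p. $\|(DW)^k\|\le C_1\theta^k$ for all $k$.*

*Proof.* We use two published results. Norms of polynomials in independent symmetric and antisymmetric real Gaussian matrices converge to the corresponding norms for free semicircular elements, with the antisymmetric matrices multiplied by $i$ [20]. The spectral radius of an $R$-diagonal element equals its $L^2$ norm [21]; this applies to the product of a circular element with a bounded element free from it.

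By orthogonal invariance of $W$, we may replace $D$ by $ODO^T$, with $O$ Haar orthogonal. Matching quantiles couples this matrix, with norm error $o(1)$, to $f(H)$, where $H$ is an independent GOE matrix and $f$ is continuous. Approximating $f$ by polynomials gives $\|(DW)^k\|\to\|\mathsf a^k\|$ in probability, where $\mathsf a$ has spectral radius $(\mathbb E\gamma_h^2)^{1/2}<1$. Choose $k$ with $\|\mathsf a^k\|<1/2$ and use submultiplicativity. ∎

### Proof of Theorem 1

#### Reduction to a system linear in $A$

Adding recorded neurons does not alter Eq. (1) for existing pairs. We may thus pad the target with zeros and take $n=\lfloor\sqrt{(1-\varepsilon)N/d}\rfloor$.

Put $1/z=1-w$. Since $g$ has positive mean, $w$ is a local coordinate at $s=0$. We have $\hat J^{\rm eff}=(1-w)^{-1}(\mathcal J+AG(w)B)$, where

$$G(w)=((1-w)I-DW)^{-1}D=\sum_{l\ge0}w^lQ_l,$$

$$Q_l=L^{l+1}D=\sum_{k\ge1}\beta_{k,l}P_k,\qquad \beta_{k,l}=\binom{k+l-1}{l}.$$

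The first $d$ moments are therefore a fixed invertible triangular transformation of $(\mathcal J+AQ_0B,\,AQ_1B,\dots,AQ_{d-1}B)$. W.h.p. $\|\mathcal J\|_F\le2$ and $\|\mathcal J\|=o(1)$. After conditioning on $\mathcal J$, it suffices to cover a ball around a fixed $M\in\mathbb R^{n\times dn}$ by values of

$$F(\gamma)=AY(\gamma),\qquad Y(\gamma)=[Q_0B,\dots,Q_{d-1}B].$$

Here $\|M\|_F\le K_0$ for a constant $K_0$, and $\|M\|\le c_0$, where we are free to choose $c_0>0$.

#### Candidate gain vectors

Fix $\sigma=\eta/4$. For $\kappa\in(0,\sigma^2)$, to be chosen below, put $\bar\gamma=\sqrt{1-\sigma^2-\kappa}$. Let $\pi$ be the law of

$$\gamma=\bar\gamma\mathbf 1+\sigma\zeta,\qquad \zeta\text{ uniform on }[-\sqrt3,\sqrt3]^N.$$

Then $|\gamma_h-1|\le0.6\eta$. Let $\mathcal G_0$ be the set of candidates satisfying

$$\Big|\sum_h\zeta_h\Big|\le N^{3/4},\qquad N-N^{3/4}\le|\zeta|^2\le N,\qquad \|(DW)^k\|\le C_1\theta^k\ \text{ for all }k.$$

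By Lemma 4 and the central limit theorem, $\pi(\mathcal G_0)\to1/2$ in probability. We may assume that the same bound on powers holds for $\bar\gamma W$.

For two candidates put $r=\langle\zeta,\zeta'\rangle/N$. For $0\le t<1$, the pairs in $\mathcal G_0^2$ with $|r|\ge t$ have measure at most

$$2e^{-N\mathcal I(t)},\qquad \mathcal I(t)=\max\left\{\tfrac12t^2,\ -\tfrac12\log(3(1-t))\right\}. \tag{7}$$

The first bound follows from $\mathbb Ee^{s\zeta_h}\le e^{s^2/2}$. For the second, $\zeta'$ must lie within $\sqrt{2N(1-t)}$ of $\pm\zeta$. Each such ball occupies at most a fraction $(3(1-t))^{N/2}$ of the cube.

#### Overlaps of their responses

Expand $Y$ in powers of $\zeta$. Let $\bar Y$ be the constant term, let $U=Y-\bar Y$, and let $Z$ be $U$ minus its linear term. Primes refer to a second candidate.

With $\beta_k=(\beta_{k,l})_{l<d}$, define

$$\Sigma_j=\sigma^{2j}\sum_{k\ge1}\binom kj\bar\gamma^{2(k-j)}\beta_k\beta_k^T\succeq0,\qquad u(r)=\sum_{j\ge1}\Sigma_jr^j,\qquad \tilde u(r)=\sum_{j\ge2}\Sigma_jr^j.$$

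We identify these $d\times d$ matrices with their tensor products with $I_n$.

Let $P_{k,j}$ be the part of $P_k$ of degree $j$ in $\zeta$. Lemma 3 gives, uniformly on $\mathcal G_0^2$,

$$\tau(P_{k,j}^TP'_{k',j'})=\delta_{kk'}\delta_{jj'}\binom kj\bar\gamma^{2(k-j)}(\sigma^2r)^j+o(1).$$

The path series for $Y$, $\bar Y$ and the linear term converge uniformly in operator norm. Hence, up to $o(1)$, the Gram matrices have the following expectations over $B$:

$$\bar Y^T\bar Y\approx\Sigma_0,\quad \bar Y^TU\approx\bar Y^TZ\approx0,\quad U^TU'\approx u(r),\quad Z^TU'\approx Z^TZ'\approx\tilde u(r). \tag{8}$$

To control fluctuations, fix $T$ with $\|T\|\le C$ and put $E_T=B^TTB-\tau(T)I$. For fixed $\rho>0$ and a fixed $n\times n$ matrix $H$,

$$\begin{aligned}
&\mathbb P(\|E_T\|>N^{-1/5})=o(1),\\
&\mathbb P(\|B\|\le2,\ \|E_T\|_F>\rho\sqrt n)\le2e^{-c\rho^2nN},\\
&\mathbb P(|\langle H,E_T\rangle|>\rho)\le2\exp\big[-cN\min(\rho^2/\|H\|_F^2,\ \rho/\|H\|_F)\big].
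\end{aligned} \tag{9}$$

The first and third bounds follow from Hanson–Wright, with a net of size $e^{O(n)}$ for the first. The second follows from Eq. (3), since $\mathbb E\|E_T\|_F=O(1)$ and $\|E_T\|_F$ is $C$-Lipschitz on $\|B\|\le2$.

Let $\mathcal G\subset\mathcal G_0$ contain the candidates for which Eq. (8), with $\gamma'=\gamma$ and $r=1$, holds for the actual Gram matrices to within a slowly vanishing error in operator norm. By Eq. (9) and Markov's inequality, $\pi(\mathcal G)\to1/2$ in probability.

#### Choosing the distance to criticality

We have $\sum_{j\ge0}\Sigma_jr^j=\sum_k(\bar\gamma^2+\sigma^2r)^k\beta_k\beta_k^T$. As $\kappa\to0$, the matrices $\Sigma_0$, $\Sigma_1$ and $u(r_0)$, for fixed $r_0\in(0,1)$, remain bounded. Put $K_1=K_0+2\sup_\kappa\|\Sigma_0\|^{1/2}$.

For every nonzero $b\in\mathbb R^d$, $\langle b,\beta_k\rangle$ is a nonzero polynomial in $k$, so $\sum_k\langle b,\beta_k\rangle^2=\infty$. Thus $\Sigma_0$ is positive definite. By monotone convergence and compactness of the sphere, the least eigenvalue of $\sum_k(1-\kappa)^k\beta_k\beta_k^T$ tends to infinity as $\kappa\to0$. So does the least eigenvalue $\lambda$ of $\tilde u(1)$.

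Choose $r_0<1$, and then $\kappa$, so that

$$\begin{gathered}
-\tfrac{1-\varepsilon}2\log(1-t)+1\le\mathcal I(t)\quad\text{for }r_0\le t<1,\\
K_1^2\le\lambda/4,\qquad \|u(r_0)\|\le r_0\lambda/2.
\end{gathered} \tag{10}$$

From now on constants may depend on $\kappa$. We introduce a tolerance $\delta>0$, on which only constants written $C_\delta$ depend.

#### Planting an approximate solution

Let $\Pi$ project onto the orthogonal complement of the columns of $\bar Y$. The matrix $\Xi=A\bar Y(\bar Y^T\bar Y)^{-1/2}$ has independent $\mathcal N(0,1/N)$ entries and is independent of $(W,B,A\Pi)$. Given $W$ and $B$, it determines $A(I-\Pi)$.

Put $y=M-\Xi\Sigma_0^{1/2}$. This matrix is independent of $W$ and $B$, and w.h.p. $\|y\|_F\le K_1$ and $\|y\|\le2c_0$. For $\gamma\in\mathcal G$, replacing $U,Z$ by $\Pi U,\Pi Z$ changes them by $o(1)$ in operator norm. We make this replacement. Since $\|\Xi\|_F\le2$ w.h.p.,

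$$F(\gamma)-M=A\Pi U-y+o(1)\quad\text{in Frobenius norm}.$$

Condition on $W,B,\Xi$. Define $\mathbb P_\gamma$ by keeping $A(I-\Pi)$ fixed and giving the rows of $A\Pi$ independent Gaussian laws on the range of $\Pi$. Their precision matrix is $N(I+\delta^{-2}UU^T)$, and their means are the rows of

$$\Theta=y\,\tilde u(1)^{-1}Z^T.$$

We use $Z$ here so that the overlap of two means has no term linear in $r$.

By Eq. (8), $\Theta U=y+o(1)$. Also,

$$\mathbb E_\gamma\|(A\Pi-\Theta)U\|_F^2\le\delta^2dn^2/N\le\delta^2.$$

Hence $\|F(\gamma)-M\|_F\le3\delta$ with $\mathbb P_\gamma$-probability at least $3/4$. To correct such a solution exactly we need the following lemma, proved in the SI.

**Lemma 5.** *There are $a,\Lambda>0$, independent of $\delta$, with the following property. W.h.p., for all $\gamma\in\mathcal G$ outside a set of $\pi$-measure $o(1)$, the map $x\mapsto F(\gamma+x)$ satisfies Eq. (6) with $\mathbb P_\gamma$-probability at least $3/4$.*

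Say that $\gamma$ *succeeds* for $A$ if Eq. (6) holds and $\|F(\gamma)-M\|_F\le3\delta$. Let $\ell_\gamma$ be the density of $\mathbb P_\gamma$ relative to the true conditional law of $A$, and put

$$\mathcal Z=\int_{\mathcal G}\ell_\gamma(A)\,\mathbf 1\{\gamma\text{ succeeds for }A\}\,\pi(d\gamma).$$

Then $\mathbb E\mathcal Z\ge1/5$.

#### The second moment

Write $\mathsf K=\delta^{-2}UU^T$. We claim that

$$\mathbb E\,\ell_\gamma\ell_{\gamma'}\le\left[\frac{\det(I+\mathsf K)\det(I+\mathsf K')}{\det(I+\mathsf K+\mathsf K')}\right]^{n/2}e^{N\langle\Theta,\Theta'\rangle}. \tag{11}$$

Scale one row by $\sqrt N$, call it $\xi$, and let $b,b'$ be its two means. The exponent in the Gaussian integral has Hessian $-(I+\mathsf K+\mathsf K')$. Dropping the nonpositive terms containing $\mathsf K$ and $\mathsf K'$ bounds this exponent by

$$-\tfrac12|\xi-b|^2-\tfrac12|\xi-b'|^2+\tfrac12|\xi|^2=\langle b,b'\rangle-\tfrac12|\xi-b-b'|^2.$$

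Its maximum is thus at most $\langle b,b'\rangle$. Completing the square and multiplying over rows gives Eq. (11).

By the Schur complement formula, the ratio in brackets equals $\det(I-\mathsf C^T\mathsf C)^{-1}$, where

$$\mathsf C=(\delta^2I+U^TU)^{-1/2}\,U^TU'\,(\delta^2I+U'^TU')^{-1/2}.$$

Since $\|\mathsf C\|\le1-1/C_\delta$, the right side of Eq. (11) is at most $e^{C_\delta N}$ for every pair in $\mathcal G^2$.

Call a pair *regular* if

$$\|U^TU'-u(r)\|_F\le\rho\sqrt n\quad\text{and}\quad\langle\Theta,\Theta'\rangle\le K_1^2r^2/\lambda+\rho.$$

For such a pair, $\mathsf C$ is within $C_\delta\rho\sqrt n$ in Frobenius norm of

$$\mathsf c(r)=(\delta^2I+u(1))^{-1/2}\,u(r)\,(\delta^2I+u(1))^{-1/2}.$$

Eq. (11) is then at most $\exp[N(\Psi(r)+C_\delta\rho)]$, where

$$\Psi(r)=-\tfrac{1-\varepsilon}2\log(1-\|\mathsf c(r)\|^2)+K_1^2r^2/\lambda .$$

Because every $\Sigma_j$ is positive semidefinite, $\|\mathsf c(r)\|\le|r|$. For $|r|\le r_0$, Eq. (10) improves this to $|r|/2$, which gives $\Psi(r)\le r^2/2$. For $r_0\le|r|<1$ we use the first line of Eq. (10). In both cases

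$$\Psi(r)\le\mathcal I(|r|).$$

Since $\delta>0$, the function $\Psi$ is continuous on $[-1,1]$. Divide this interval into short pieces and apply Eq. (7) to each. For $\rho$ small enough, the regular pairs contribute at most $e^{\delta^2N/10}$ to $\mathbb E\mathcal Z^2$.

For the irregular pairs, apply Eq. (9) to the unprojected matrices, with $W$ and $\Xi$ fixed. Since $\tilde u(r)\preceq r^2\tilde u(1)$, Eq. (8) bounds the mean of $\langle\Theta,\Theta'\rangle$ by $K_1^2r^2/\lambda+o(1)$. Its fluctuation is a sum of $d^2$ terms $\langle H,E_T\rangle$ with

$$\|H\|_F\le C\|y\|\,\|y\|_F\le Cc_0.$$

For any prescribed constant $C_2$, a sufficiently small $c_0$ therefore makes the expected measure of the irregular pairs, on $\|B\|\le2$, at most $e^{-C_2N}$. Take $C_2$ large compared with $C_\delta$. By Markov's inequality these pairs contribute $o(1)$ w.h.p. Thus $\mathbb E\mathcal Z^2\le e^{\delta^2N/8}$.

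#### From an approximate to an exact solution

Cauchy–Schwarz gives $\mathbb P(\mathcal Z>0)\ge e^{-\delta^2N/8}/25$. By Eq. (3), w.h.p. the actual $A$ is within Frobenius distance $\delta$ of a matrix $A'$ for which some $\gamma\in\mathcal G$ succeeds.

Replacing $A'$ by $A$ changes $F(\gamma)$ by at most $C\delta$. It changes each $T_k$ by at most $C^k\delta$ in norm, by the expansion of $Q_l$ given in the SI. For small $\delta$, Eq. (6) therefore holds for $A$ with constants independent of $\delta$, and $\|F(\gamma)-M\|_F\le C\delta$.

Lemma 2 now covers a ball around $F(\gamma)$ of some radius $c_1$ independent of $\delta$. Reduce $c_1$ so that the corrections have $\|x\|_\infty\le0.4\eta$ and so that Eq. (4) is invertible for all $|z|\le\theta^{-1/2}$. The corrected gains lie in $[1-\eta,1+\eta]$, and the spectral radius is at most $\sqrt\theta$.

Finally, choose $\delta$ with $C\delta\le c_1/2$, and then $\rho$ and $c_0$ as above. The ball of radius $c_1/2$ around $M$ is covered. ∎

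### Proof of Theorem 2

(a) The moments are smooth functions of $N$ variables with values in a space of dimension $dn^2>N$.

(b) Suppose $\gamma'-\gamma$ has $k\ge1$ nonzero entries. The identity $L'D'-LD=L'(D'-D)R$ shows that this matrix has rank $k$. For fixed $\gamma'$, equality of the effective weights is thus an equation $A_1B_1=0$, where $(A_1,B_1)\in\mathbb R^{n\times k}\times\mathbb R^{k\times n}$ is a surjective linear image of $(A,B)$.

The solutions with $\operatorname{rank}B_1=j$ have codimension

$$(k-j)(n-j)+nj=k(n-j)+j^2.$$

This exceeds $k$ for $j<n$ because $n\ge2$, and for $j=n$ because $n^2>N$. The vectors $\gamma'$ under consideration form a set of dimension at most $k$. The semialgebraic set of solutions $(\gamma',A,B)$ therefore has dimension less than $2nN$, and its projection to $(A,B)$ has measure zero.

(c) When $W=0$, all $Q_l$ equal $D$, which gives the first statement. The effective weights are $\mathcal J+\sum_h\gamma_ha_hb_h^T$, where $a_h$ are the columns of $A$ and $b_h^T$ are the rows of $B$.

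The matrices $a_hb_h^T$ are independent and symmetric in law, and each lies in any fixed hyperplane with probability zero. Together with $\mathcal J-m_0^*$, they almost surely form $N+1$ vectors in general position in $\mathbb R^{n^2}$. The target $m_0^*$ is then unattainable exactly when these vectors lie in an open half-space. By [7, 8], exactly $2\sum_{k<n^2}\binom Nk$ choices of their signs have this property. Half of these keep the sign of $\mathcal J-m_0^*$. Dividing by $2^N$ gives the probability of failure. ∎

### Proofs of Theorems 3 and 4

Both proofs use one estimate for the linear response.

**Lemma 6.** *Let $A,B$ satisfy assumption 3, with $n\le N$. For $j\le p$, let $E_h^j$ be fixed matrices with $\|E_h^j\|_F\le\Lambda$ and $\|\sum_hx_hE_h^j\|\le\Lambda\|x\|_\infty$. For $M=(M_j)$ supported on $S$, put*

$$f(M)=\sum_h\Big|\sum_j\langle M_j,AE_h^jB\rangle\Big|,\qquad f_0(M)=\frac1N\sum_h\Big\|\sum_jM_j\otimes E_h^j\Big\|_F.$$

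*There is $a_0=a_0(K)>0$ such that, for any fixed $\rho>0$ and $|S|\le c(K,p,\Lambda,\rho)N$, w.h.p.*

$$a_0f_0(M)-\rho\|M\|_F\le f(M)\le f_0(M)+\rho\|M\|_F\quad\text{for all }M.$$

*Proof.* The $h$th term of $f$ is the modulus of a bilinear form whose $L^2$ norm is the $h$th term of $f_0$. Applying the fourth moment bound for independent sums first in $A$ and then in $B$ bounds its $L^4$ norm by $C(K)$ times its $L^2$ norm. Hölder's inequality gives $a_0f_0\le\mathbb Ef\le f_0$.

Now $f(M)$ is the maximum of $\sum_j\langle M_j,A(\sum_hx_hE_h^j)B\rangle$ over $\|x\|_\infty\le1$. For unit $M$ it is thus $C$-Lipschitz in $(A,B)$ on the event that $\|A\|$ and $\|B\|$ are bounded. By Eq. (3) and assumption 3, it deviates from its mean by $\rho/2$ with probability at most $e^{-c'N}$.

Both $f$ and $\mathbb Ef$ are seminorms bounded by $C\|M\|_F$, the former w.h.p. by Lemma 1. A net of $(C/\rho)^{p|S|}\le e^{c'N/2}$ points completes the proof. ∎

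*Proof of Theorem 3.* We have $\|WL\|\le K$, so $L=I+DWL$ and $R=I+WLD$ have norm at most $1+K^2$. Applying Lemma 1 to each term of Eq. (5) gives the upper bounds in Eq. (6) and the converse statement.

Take $E_h=Le_he_h^TR$ for $h\in H$, and zero otherwise. The identities

$$e_h^T(I-DW)Le_h=1=e_h^TR(I-WD)e_h$$

give $\|E_h\|_F\ge(1+K^2)^{-2}$ on $H$. Lemma 6 then gives the lower bound in Eq. (6). Lemma 2 supplies $x$, and Eq. (4) gives stability.

For nonzero means, write $W=\tilde W+\mathbf 1\bar w^T/\sqrt N$. The matrices $WL=RW$, $\tilde WL$ and $R\tilde W$ are bounded. It follows that $|L^T\bar w|\le C$ and $|R\mathbf 1|\le C$. The means of $A$ and $B$ therefore contribute at most $C\sqrt{n/N}$ to $AL$ and $RB$ in Frobenius norm. They change the $k$th term of the expansion by at most $C^k\sqrt{n/N}$, so Eq. (6) persists when $n\le cN$. ∎

*Proof of Theorem 4.* Condition on $W$. The part of $P_k(\gamma+x)$ of degree $j\ge1$ in $x$ is a multilinear map of norm at most $\binom kjC^j\theta^{k-j}$. By Lemma 1, w.h.p. for all $k$ and $x$,

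$$\|A[P_k(\gamma+x)-P_k(\gamma)]B\|_F\le Ck^2(\theta+C\|x\|_\infty)^{k-1}\|x\|_\infty .$$

Put $C_0=4/a_0$, which is absolute for Gaussian $A,B$. Choose $p'\ge p$ so that, for small $x$, the terms with $k>p'$ sum to at most $\eta\|x\|_\infty/C_0$. Set $\Delta_k=0$ for $p<k\le p'$.

Consider the map $x\mapsto\big((kq^{k-1})^{-1/2}AP_k(\gamma+x)B\big)_{k\le p'}$. Its derivative is given by

$$E_h^k=(kq^{k-1})^{-1/2}\sum_{i+j=k-1}(DW)^ie_he_h^T(WD)^j.$$

Apply Lemma 3 with a diagonal test matrix containing the signs of the errors, which its uniformity permits. This gives

$$\frac1N\sum_h\big|\langle(DW)^ie_h,(DW)^{i'}e_h\rangle-\delta_{ii'}q^i\big|\to0,$$

and likewise for $W^T$. The Gram matrix of $(E_h^k)_{k\le p'}$ is therefore $I+o(1)$ for all but $o(N)$ indices $h$, and it is bounded for the others.

Hence $f_0(M)=(1+o(1))\|M\|_F$, and Lemma 6 gives

$$\tfrac12a_0\|M\|_F\le\|T_1^*M\|_1\le2\|M\|_F.$$

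Lemma 2 and Eq. (4) now give a stable solution with $\|x\|_\infty\le C_0\mathcal E$. The upper bound gives $\mathcal E\le3\|x\|_\infty$ for every solution with $\|x\|_\infty$ below a constant. For larger $x$ this inequality follows from $\mathcal E\le c$. ∎

## Supporting Information

### Few singular values of a path sum are small

**Lemma 7.** *Let $W$ be Gaussian. Let $\mathcal T(W)$ be a polynomial of fixed form in $W$, without $W^T$, and in real diagonal matrices bounded by $K$. Suppose that all diagonal entries of $\mathcal T(0)$ have modulus at least $1/K$. For every $\varepsilon_1>0$ there is $s>0$ such that w.h.p., for all such diagonal matrices, at most $\varepsilon_1N$ singular values of $\mathcal T(W)$ are below $s$.*

*Proof.* For $s<1/2$, put

$$\Phi(z)=\tau\log\big(\mathcal T(zW)^*\mathcal T(zW)+s^2I\big).$$

The maximum principle for $\det\mathcal T(zW)$ gives $\Phi(z)\ge-2\log K$ at some point of the unit circle.

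Approximate $\log(\cdot+s^2)$ uniformly by polynomials on a bounded interval containing the spectra. On $|z|=1$, only products with unequal numbers of $W$ and $W^T$ depend on $z$, and their normalized traces are $o(1)$ by Lemma 3(i). Hence $\Phi(1)\ge-2\log K-o(1)$.

If more than $\varepsilon_1N$ singular values were below $s$, we would have $\Phi(1)\le\varepsilon_1\log(2s^2)+C$. This is impossible for small $s$. ∎

### Proof of Lemma 5

*Upper bounds.* Apply Eq. (5) with $D/(1-w)$ and $X/(1-w)$ in place of $D$ and $X$, and use Cauchy's estimate on a small circle in $w$. For $\gamma\in\mathcal G_0$, this expands $Q_l(\gamma+x)$ in multilinear terms of operator norm at most $C^k$.

Let $\Pi'$ project onto the orthogonal complement of the columns of $\bar Y,U,Z$. It has corank at most $3dn$. Under $\mathbb P_\gamma$ we can write $A\Pi'=A_0\Pi'$, where $A_0$ has independent $\mathcal N(0,1/N)$ entries and is independent of $W,B,\Xi$ and $A(I-\Pi')$. Moreover,

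$$\mathbb E_\gamma\|A-A_0\|_F^2\le C\big(\|\Xi\|_F^2+\|\Theta\|_F^2+dn^2/N\big)\le C,$$

uniformly in $\delta$.

Apply Lemma 1 to $(A_0,B)$. By Fubini's theorem and Markov's inequality, w.h.p. its bounds hold with conditional probability $1-o(1)$ for all candidates outside a set of measure $o(1)$. Replacing $A_0$ by $A$ adds at most $C^k\|A-A_0\|_F$ to the $k$th bound. The upper bounds in Eq. (6) therefore hold with $\mathbb P_\gamma$-probability at least $0.9$ for a large enough $\Lambda$.

*The response is spread over the hidden neurons.* Put $\varepsilon_1=\varepsilon/14$, and let $Y_E$ denote the rows of $Y$ indexed by a set $E$. We claim that there is $b>0$ such that, for each $\gamma\in\mathcal G_0$, w.h.p. over $B$,

$$Y_E^TY_E\succeq bI\quad\text{whenever }|E|\ge\varepsilon_1N. \tag{12}$$

Fix $E$ and a unit vector $\xi=(\xi_0,\dots,\xi_{d-1})\in\mathbb R^{dn}$. The vector $Y_E\xi$ is Gaussian, and its covariance has norm at most $C/N$. By Lemma 3, the trace of this covariance is

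$$\frac1N\sum_{h\in E}\gamma_h^2\;\sum_{k\ge1}(1-\kappa)^{k-1}\Big|\sum_l\beta_{k,l}\xi_l\Big|^2+o(1)\ge c.$$

At least $c'N$ eigenvalues therefore exceed $c'/N$. It follows that $\mathbb P(|Y_E\xi|\le t)\le(Ct)^{c'N}$ for small $t$. Since $\|Y\|\le C$ w.h.p., a union bound over $2^N$ sets and a net of $(C/t)^{dn}$ vectors proves Eq. (12). We discard the candidates, of measure $o(1)$, for which it fails.

*The adjoint of the derivative.* The derivative of $G(w)$ in direction $x$ is $(1-w)G(w)D^{-2}XG(w)$. Multiplication by $1-w$ modulo $w^d$ and the map $x\mapsto D^{-2}x$ are bounded with bounded inverses. It therefore suffices to bound $\|\psi(M)\|_1$ below, uniformly over unit tuples $M=(M_l)_{l<d}$, where

$$\psi_h(M)=\sum_{i<d}\langle AQ_ie_h,\,p_{h,i}\rangle,\qquad p_{h,i}=\sum_{j<d-i}M_{i+j}B^TQ_j^Te_h .$$

Fix $M$. Conditional on $A(I-\Pi')$, the vector $\psi$ is Gaussian with covariance

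$$\operatorname{Cov}\psi=N^{-2}\,\mathbb E_\chi\big[V_\chi^T\Pi'V_\chi\big].$$

Here $\chi$ is an auxiliary standard Gaussian vector in $\mathbb R^n$, and

$$V_\chi=\sum_iQ_iC_i,\qquad C_i=\operatorname{diag}_h\big(\sqrt N\langle\chi,p_{h,i}\rangle\big).$$

*This covariance has few small eigenvalues.* We have $\sum_{h,i}|p_{h,i}|^2\le C$. Also $\sum_ip_{h,i}=\tilde MY^Te_h$, where $\tilde M$ has blocks $\sum_{l\ge j}M_l$ and so $\|\tilde M\|_F\ge1/2$. By Eq. (12), $N|\sum_ip_{h,i}|^2\ge b/4$ for all but $\varepsilon_1N$ indices.

Consequently, for a small constant $b_1$, the expected number of indices violating

$$\Big|\sum_i(C_i)_{hh}\Big|\ge b_1,\qquad \max_i|(C_i)_{hh}|\le1/b_1$$

is at most $2\varepsilon_1N$. With probability at least $1/2$ over $\chi$, there are at most $4\varepsilon_1N$ of them. At these indices, replace $((C_i)_{hh})_i$ by $(1,0,\dots,0)$. This changes at most $4\varepsilon_1N$ columns of

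$$V_\chi=L^d\sum_i(I-DW)^{d-1-i}DC_i.$$

Lemma 7 applies to the modified sum, whose value at $W=0$ is $D\sum_iC_i$. The matrix $L^d$ has bounded inverse, and $\Pi'$ has corank $o(N)$. Hence, with probability at least $1/2$ over $\chi$, the matrix $\Pi'V_\chi$ has at most $6\varepsilon_1N$ singular values below a positive constant.

The trace of $\operatorname{Cov}\psi$ on any subspace of dimension $\lceil7\varepsilon_1N\rceil$ is therefore at least $c/N$. Applying this to the span of its lowest eigenvectors shows that at least $(1-\varepsilon/2)N$ eigenvalues exceed $c'/N^2$.

*Small balls and a net.* We finish with the volume argument used for random embeddings in $\ell^1$ [22]. Rounding toward zero on the grid $(t/N)\mathbb Z^N$ covers the $\ell^1$ ball of radius $t$ by at most $8^N$ Euclidean balls of radius $t/\sqrt N$. Bounding the Gaussian density on the large eigenspaces gives, for small $t$ and any mean,

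$$\mathbb P_\gamma(\|\psi(M)\|_1\le t)\le(Ct)^{(1-\varepsilon/2)N}.$$

When the upper bounds in Eq. (6) hold, $M\mapsto\|\psi(M)\|_1$ is $C$-Lipschitz. The tuples $M$ form a space of dimension $dn^2\le(1-\varepsilon)N$, so its unit sphere has a net of mesh $t/(2C)$ with at most $(C'/t)^{(1-\varepsilon)N}$ points. The union bound is $(C''t^{\varepsilon/2})^N$, which tends to zero for a small constant $t$.

Thus $\|\psi(M)\|_1\ge t/2$ for all unit $M$. Both parts of Eq. (6) hold with probability at least $0.9-o(1)$, and no constant depends on $\delta$. ∎
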